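# The Memory Cost of Efficient On-Line Estimation in Explosive Autoregression with Student Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a regular stationary AR(1) model, a recursion that updates three statistics is asymptotically efficient. We show that this fails in the explosive case and determine by how much. The process starts at zero, its parameter lies in an interval $[\rho_1,\rho_2]\subset(1,\infty)$, and the innovations have a known Student distribution with $\alpha>2$ degrees of freedom. A procedure may keep the two latest observations exactly, together with one of $S$ states. The least $S$ for which the normalised quadratic risk is asymptotically within $\eta$ of the Pitman risk, uniformly on the interval, satisfies
$$\ln S\sim\frac{(\ln(1/\eta))^{3/2}}{3\sqrt{\kappa\ln\rho_1}},\qquad \kappa=\frac{\alpha+1}{\alpha+3}-\frac{8}{(\alpha+1)^2(\alpha+5)^2},$$
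as $\eta\to0$. It follows that no procedure with a finite-dimensional, numerically stable real state is efficient in this model.

Keywords: Explosive autoregression, Finite memory, Lower bounds, Pitman estimator, Recursive estimation

## 1 Introduction

In a regular i.i.d. model, stochastic approximation gives an efficient estimator that never returns to past observations (see, e.g., Fabian [3]). Sharia [10] proved a corresponding result for stationary AR(1) processes. The procedure there updates a likelihood-type estimator, the least squares (LS) estimator and a sum of squares. Its efficiency is verified explicitly for Student innovations with at least five degrees of freedom. Truncated procedures for AR($m$) models were studied further in [11].

Several convergence results in [10] allow an arbitrary real parameter, but the efficiency result assumes stationarity. The off-line theory of the explosive case is due to Koul and Pflug [7]. They obtained a translation invariant limit experiment, in general not mixed normal, in which the limit of Pitman-type estimators is minimax. This raises the question of how closely an on-line procedure can approach the Pitman risk.

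We answer this question for Student innovations with $\alpha>2$ degrees of freedom. Under a mild stability condition, a $d$-dimensional state leaves an excess risk of at least $\exp(-Cd^2)$. So the efficiency result of [10] cannot be extended to explosive parameters by changing the gains or by adding finitely many stable statistics. We deduce this from a lower bound for finite-state procedures with arbitrary measurable updates. We also construct a procedure that attains the finite-state bound, including its leading constant.

Inference with finitely many states goes back at least to Hellman and Cover [6] and is surveyed in [2]. Wu, Wang and Deng [12] recently found the minimax rate for a streamed Gaussian mean. Feng and Meng [4] showed that order $\ln(1/\eta)$ bits are necessary and sufficient to predict a nondegenerate positive two-state hidden Markov model to accuracy $\eta$. As in [4], our lower bound treats the states as a codebook. Here the object to be coded is infinite-dimensional, and the number of bits has order $(\ln(1/\eta))^{3/2}$. The theory of finite-dimensional filters (e.g., [9]) is also related, but it concerns exact representation of the whole posterior. We know of no earlier memory lower bound for efficient estimation of an explosive parameter.

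Section 2 defines the procedures and gives an informal explanation of the exponent $3/2$. Sections 3 and 4 state the lower and upper bounds, and Section 5 contains examples. The proofs are in Appendix A, and two auxiliary lemmas are in Appendix B.

## 2 On-line procedures and the efficiency bound

Consider the process
$$X_t=\theta X_{t-1}+\xi_t,\qquad X_0=0,\qquad \theta\in\Theta=[\rho_1,\rho_2],\quad 1<\rho_1<\rho_2. \tag{2.1}$$
The $\xi_t$ are i.i.d. with density
$$g(x)=c_\alpha(1+x^2)^{-a},\qquad a=\frac{\alpha+1}{2},\quad \alpha>2 .$$
Any other known scale only multiplies all risks by a constant. Negative explosive parameters reduce to (2.1) on replacing $X_t$ by $(-1)^tX_t$. Write $\mathcal F_t=\sigma(X_1,\dots,X_t)$ and
$$b=a(a+2),\qquad \kappa=\frac a{a+1}-\frac1{2b^2}=\frac{\alpha+1}{\alpha+3}-\frac{8}{(\alpha+1)^2(\alpha+5)^2}.$$

An ***$S$-state procedure*** has the form
$$M_t=F_t(M_{t-1},X_{t-2},X_{t-1},X_t),\qquad \hat\theta_t=\Psi_t(M_{t-1},X_{t-2},X_{t-1},X_t), \tag{2.2}$$
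where $M_t\in\{1,\dots,S\}$ and the initial state is fixed. The maps $F_t$ and $\Psi_t$ are arbitrary Borel maps that do not depend on $\theta$.

Put
$$Y_t=\frac{X_t}{X_{t-1}}=\theta+\frac{\xi_t}{X_{t-1}},\qquad \Delta_t=X_{t-2}(Y_{t-1}-Y_t)=\xi_{t-1}-\frac{\xi_t}{Y_{t-1}}. \tag{2.3}$$
The sequence $\theta^{-t}X_t$ has a non-zero limit a.s. Hence $\hat I_t=\sum_{s\le t}X_{s-1}^2$ is asymptotically a constant multiple of $X_{t-1}^2$, and we use the loss $X_{t-1}^2(\hat\theta_t-\theta)^2$.

When $\theta=\rho$, the variables $X_{t-1}(Y_{t-j}-Y_t)$ and $X_{t-1}(\theta-Y_t)$ converge in distribution to
$$W_j=\rho^j\varepsilon_j-\varepsilon_0\quad(j\ge0)\qquad\text{and}\qquad v=-\varepsilon_0, \tag{2.4}$$
where the $\varepsilon_j$ are i.i.d. with density $g$. For a finite or infinite sequence $z=(z_0,z_1,\dots)$ let
$$\Lambda_z(u)=\sum_j\ln\frac{g(\rho^{-j}(z_j-u))}{g(\rho^{-j}z_j)},\qquad \pi_z=\frac{e^{\Lambda_z}}{\int e^{\Lambda_z}},\qquad T_z=\int u\,\pi_z(u)\,du,$$
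whenever the integrals exist. The $j$th term of $\Lambda_z$ is $a\rho^{-j}$-Lipschitz, so the series converges locally uniformly. Bayes' formula for finitely many coordinates and martingale convergence show that $\pi_W$ is the conditional density of $v$ given $W$. Thus $T_W=E(v\mid W)$, and
$$R(\rho)=E(T_W-v)^2$$
is the Pitman risk. We define the ***regret*** of a sequence of estimators by
$$\mathcal R(\hat\theta)=\limsup_{t\to\infty}\ \sup_{\theta\in\Theta}\Big\{E_\theta\big[X_{t-1}^2(\hat\theta_t-\theta)^2\big]-R(\theta)\Big\},$$
and call the sequence *efficient* if its regret is zero. Theorems 3.1(i) and 4.1 confirm that $R$ is the right benchmark.

The following informal picture is not used in the proofs. A procedure has to preserve the shape of the likelihood, because later observations may probe any part of it. The observation of age $j$ affects this shape at order $\rho^{-j}$, but most of its effect can be imitated by moving the younger observations. What remains has effective size about $\rho^{-\kappa j^2/2}$. Regret $\eta=\rho^{-\kappa k^2}$ requires accuracy $\sqrt\eta$, which suggests
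$$\ln S\approx\sum_{j\le k}\frac\kappa2(k^2-j^2)\ln\rho\approx\frac\kappa3k^3\ln\rho .$$

## 3 Lower bounds

*Throughout, the model is (2.1). Constants, including those in $O(\cdot)$, depend only on $\alpha$ and $\Theta$ unless stated otherwise. We write $\lambda=\ln(1/\eta)$.*

**Theorem 3.1**

**(i)** *Every sequence of estimators has $\mathcal R(\hat\theta)\ge0$.*

**(ii)** *For all sufficiently small $\eta>0$, every $S$-state procedure with $\mathcal R(\hat\theta)\le\eta$ satisfies*
$$\ln S\ \ge\ \frac{\lambda^{3/2}}{3\sqrt{\kappa\ln\rho_1}}-C\lambda\ln\lambda .$$

A single real number can encode the whole sample, so a bound for real-valued states needs some regularity. We require only that the state has polynomial tails and that errors in it are amplified at most exponentially.

**Corollary 3.2** *Suppose that there are $\mathcal F_t$-measurable vectors $M_t\in\mathbb R^d$ and a constant $K\ge2$ such that the following hold for all $\theta\in\Theta$ and $r\ge1$, with $|\cdot|$ the maximum norm.*

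***(S1)*** $\ \limsup_t P_\theta(|M_t|>r)\le Kr^{-1/K}$.

***(S2)*** *For each $L\ge1$ there are Borel maps $\Psi_{t,L}$ and statistics $K_{t,L}\in[0,\infty]$ such that, whenever $K_{t,L}<\infty$,*
$$|X_{t+L-1}|\,\big|\Psi_{t,L}(m,X_{t-1},\dots,X_{t+L})-\hat\theta_{t+L}\big|\le K_{t,L}\,|m-M_t|\quad\text{for all }m\in\mathbb R^d,$$
*and $\limsup_tP_\theta(K_{t,L}>K^Lr)\le Kr^{-1/K}$.*

*Then $\mathcal R(\hat\theta)\ge\exp(-Cd^2)$, where $C$ depends only on $\alpha$, $\Theta$ and $K$. In particular, $\hat\theta_t$ is not efficient.*

**Remark 3.3** For a recursion, one can take $\Psi_{t,L}$ to be the result of restarting it from $m$ at time $t$. Thus (S2) holds for a recursion (2.2) with state in $\mathbb R^d$ if $F_t$ and $X_{t-1}\Psi_t$ are uniformly Lipschitz in the state. No contraction is needed, nor any regularity in the observations or in $t$.

## 4 Attainability

**Theorem 4.1** *For all sufficiently small $\eta>0$ there is an $S$-state procedure with $\mathcal R(\hat\theta)\le\eta$ and*
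$$\ln S\ \le\ \frac{\lambda^{3/2}}{3\sqrt{\kappa\ln\rho_1}}+C\lambda^{4/3}\ln\lambda .$$

**Corollary 4.2** *The infimum $\mathcal R_S$ of the regret over all $S$-state procedures is positive, and*
$$\mathcal R_S=\exp\Big\{-(1+o(1))\,(9\kappa\ln\rho_1)^{1/3}(\ln S)^{2/3}\Big\}\qquad\text{as }S\to\infty .$$

**Remark 4.3** The procedure stores a window of artificial observations whose likelihood is very close to the true one. After each new observation, the window is replaced by a member of a fixed codebook. Only the stored state is counted, and we make no claim about the time needed for an update.

## 5 Examples

### 5.1 Linear and likelihood procedures

Let $\phi$ be Lipschitz and consider
$$\hat\theta_t=\hat\theta_{t-1}+\hat I_t^{-1}X_{t-1}\phi(e_t),\qquad e_t=X_t-\hat\theta_{t-1}X_{t-1}, \tag{5.1}$$
with or without truncation at $\hat\theta_t^{LS}\pm c\hat I_t^{-\gamma}$, where $0<\gamma<1/2$. This covers least squares and the Student likelihood procedure of [10, Section 5.3]. Put $M_t=(A_t,B_t)=(X_{t-1}\hat\theta_t-X_t,\ X_{t-1}^2/\hat I_t)$. A step without truncation reads
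$$e_t=-Y_{t-1}(\Delta_t+A_{t-1}),\qquad B_t=\frac{Y_{t-1}^2B_{t-1}}{1+Y_{t-1}^2B_{t-1}},\qquad A_t=B_t\phi(e_t)-e_t .$$

Suppose that the regret is finite. Then $A_t$ is bounded in $L^2$ for large $t$, which gives (S1). Also, $X_{t-1}(\hat\theta_t^{LS}-\theta)$ is bounded in probability, while $|X_{t-1}|\hat I_t^{-\gamma}\to\infty$. So, with probability tending to one, the next $L$ steps involve no truncation and have $|Y_s|\le2\rho_2$.

On this event, restart the displayed recursion from $m$, with its second coordinate projected onto $[0,1]$. This gives (S2) with $K_{t,L}=C^L(1+\sum_{i=1}^L|e_{t+i}|)$, where $C$ also depends on $\phi$. By Corollary 3.2, none of these procedures is efficient.

### 5.2 Comparison with Gaussian innovations

If $g$ is replaced by a Gaussian density, then $T_W-v=(1-\rho^{-2})\sum_j\rho^{-j}\varepsilon_j$. This is also the weak limit of $X_{t-1}(\hat\theta^{LS}_t-\theta)$, so a two-dimensional recursion attains the Pitman limit law. Explosiveness alone is therefore not the obstacle. By [10], neither is the Student distribution alone.

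### 5.3 An explicit example: five degrees of freedom

The simulations in [10] use $\alpha=5$. Here $\kappa=\frac34-\frac1{450}=\frac{673}{900}$, and the least number of states satisfies
$$\ln S\sim\frac{10\,(\ln(1/\eta))^{3/2}}{\sqrt{673\ln\rho_1}} .$$
In the proof, the correction $1/450$ comes from rare samples in which a block of recent observations consists of outliers. These samples have small probability, but their likelihoods are so varied that they determine the size of the codebook.

## A Proofs

Below, $k$ is a large integer, $\eta_k=\rho^{-\kappa k^2}$, and all bounds are uniform in $\rho\in\Theta$. The constant $\kappa$ enters both bounds through the functions
$$\chi_l(x)=\max_{0\le\tau\le a}\{2\tau x(l-x)-\tau^2x^2\},\qquad \psi_l(x)=\min\{\alpha lx,\chi_l(x)\},\qquad 0\le x\le l .$$
We have $\chi_l(x)=2alx-bx^2$ for $x\le l/(1+a)$, and $\chi_l(x)=(l-x)^2$ otherwise. Since $b>1+a$ and $2a-\alpha=1$, the function $\psi_l$ equals $\alpha lx$ on $[0,l/b]$ and $\chi_l$ on $[l/b,l]$. Therefore
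$$\int_0^l\psi_l=\frac{a}{1+a}\frac{l^3}3-\int_0^{l/b}(lx-bx^2)\,dx=\frac{\kappa l^3}{3}. \tag{A.1}$$
We also use Cauchy's formula
$$\det\Big[\frac1{\zeta_j-u_i}\Big]=\frac{\prod_{i<i'}(u_i-u_{i'})\prod_{j<j'}(\zeta_{j'}-\zeta_j)}{\prod_{i,j}(\zeta_j-u_i)}. \tag{A.2}$$

### A.1 The lower bounds

Add $L$ future observations $w=(w_1,\dots,w_L)$ to (2.4), with likelihood $G_w(u)=\prod_{i=1}^L\rho^ig(\rho^i(w_i-u))$. Their predictive density and the updated posterior mean are
$$f_z(w)=\int G_w\pi_z,\qquad T_z(w)=\frac1{f_z(w)}\int uG_w(u)\pi_z(u)\,du .$$
For a Borel function $H$ on $\mathbb R^L$, and for sets $\mathcal H$ of such functions, define
$$D(z,H)=\int f_z(w)\big[1\wedge(H(w)-T_z(w))^2\big]dw,\qquad Q(\rho,S,L)=\inf_{\#\mathcal H\le S}E\min_{H\in\mathcal H}D(W,H).$$

**Lemma A.1** *Let $\theta$ be uniformly distributed on an interval $\Theta'\subseteq\Theta$, and let $\bar\theta_t=E(\theta\mid\mathcal F_t)$.*

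**(a)** *Every sequence of estimators satisfies $\limsup_tE[X_{t-1}^2(\hat\theta_t-\bar\theta_t)^2]\le\mathcal R(\hat\theta)$.*

**(b)** *Fix $L$ and $S$. For each $t$, let $\tilde\theta_{t+L}$ be a Borel function of $X_{t-1},\dots,X_{t+L}$ and of an $\mathcal F_t$-measurable variable with at most $S$ values. Then*
$$\liminf_tE\big[1\wedge X_{t+L-1}^2(\tilde\theta_{t+L}-\bar\theta_{t+L})^2\big]\ge\inf_{\rho\in\Theta'}Q(\rho,S,L).$$

**Proof** Write $x=X_{t-1}$ and $y=Y_t$. We first show that this pair is asymptotically independent of the recent innovations. The vector $(x,y,\xi_2,\dots,\xi_t)$ has density
$$\frac{1_{\Theta'}(\theta)}{|\Theta'|}\,\theta^{2-t}g\Big(\theta^{2-t}x-\sum_{s=2}^{t-1}\theta^{1-s}\xi_s\Big)\prod_{s=2}^tg(\xi_s),\qquad\text{where }\theta=y-\xi_t/x .$$
Replace $\theta$ by $y$ and restrict the sum to $s\le t/2$. The result is again a probability density. Under it, $y$ is uniform on $\Theta'$, and the $\xi_s$ with $s>t/2$ are i.i.d. and independent of $(x,y)$. The ratio of the two densities tends to one in probability, because $t(y-\theta)\to0$ in probability and $\ln g$ is Lipschitz. Hence their total variation distance tends to zero.

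Define $W$ by (2.4) with $\rho=y$, taking $\varepsilon_j=\xi_{t-j}$ for $j<t/2$ and independent copies for larger $j$. The posterior density of $x(\theta-y)=-\xi_t$ given $\mathcal F_t$ is
$$\Pi_t(u)\propto1_{\Theta'}(y+u/x)\prod_{j=0}^{t-1}g\big(\xi_{t-j}-(u+\xi_t)X_{t-j-1}/x\big).$$
Almost surely, $X_{t-j-1}/x\to\theta^{-j}$ for each $j$, and these ratios are bounded by a finite random multiple of $\theta^{-j}$. So the oscillation of $\ln(\Pi_t/\pi_W)$ on each bounded interval tends to zero in probability. Both densities have second moments bounded in probability. For $\Pi_t$ this follows from $E\int u^2\Pi_t=E\xi_1^2$, and for $\pi_W$ from the same identity in (2.4) and the first paragraph. By Lemma B.1,
$$\int(1+|u|)\,|\Pi_t-\pi_W|\,du\to0\quad\text{in probability}. \tag{A.3}$$

(a) By (A.3), $x(\bar\theta_t-\theta)=T_W-v+o_P(1)$. Fatou's lemma gives $\liminf E[x^2(\bar\theta_t-\theta)^2]\ge ER(\theta)$. The claim follows from
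$$E[x^2(\hat\theta_t-\theta)^2]=E[x^2(\bar\theta_t-\theta)^2]+E[x^2(\hat\theta_t-\bar\theta_t)^2].$$

(b) Put $w_i=x(Y_{t+i}-y)$. Given $\mathcal F_t$ and $x(\theta-y)=u$, the vector $w$ has density
$$G^t_w(u)=\prod_{i=1}^L|c_i|\,g(c_i(w_i-u)),\qquad c_i=y\prod_{1\le l<i}(y+w_l/x).$$
By Scheffé's lemma, $\int|G^t_w(u)-G_w(u)|\,dw\to0$ as $|x|\to\infty$, uniformly for $y\in\Theta$ and bounded $u$. Let $f^t(w)$ be the exact predictive density, and let $T^t(w)=x(\bar\theta_{t+L}-y)$. Then (A.3) gives
$$\int|f^t-f_W|\,dw+\int|f^tT^t-f_WT_W(w)|\,dw\to0$$
in probability. Since $\int f_W|T_W(w)|\,dw$ is bounded in probability, also $\int f_W\,(1\wedge|T^t-T_W(w)|)\,dw\to0$ in probability. Consequently
$$\sup_H\Big|\int f^t\,[1\wedge(H-T^t)^2]\,dw-D(W,H)\Big|\to0\quad\text{in probability}.$$

The variables $x,y,w$ determine $X_{t-1},\dots,X_{t+L}$. So $x(\tilde\theta_{t+L}-y)=H(w)$, where $H$ is selected at time $t$ from at most $S$ functions that depend only on $t,x,y$. Bound $D(W,H)$ below by the minimum over these functions, and use the asymptotic independence proved above. Finally, $|X_{t+L-1}|\ge|x|$ with probability tending to one. $\diamondsuit$

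**Lemma A.2** *There is an integer $C_1$ such that, for all large $k$, the inequality $Q(\rho,S,C_1k)\le\eta_k$ implies*
$$\ln S\ge\frac\kappa3k^3\ln\rho-Ck^2\ln k .$$

**Proof** Put $L=C_1k$.

*Step 1: a family of samples.* Choose $\mathcal H$ with $E\min_HD(W,H)\le2\eta_k$. Let $z_j=\rho^j\varepsilon_j$, and let $\Lambda^>$ be the part of $\Lambda_z$ with $j>k$. The integral $\int e^{\Lambda^>}$ has the law of $\rho^{k+1}/\pi_W(v)$. Since $E[1\{|v|\le r\}/\pi_W(v)]=2r$ for every $r>0$, we have $\int e^{\Lambda^>}\le C\rho^k$ with probability at least $1/2$.

We can therefore fix $z_0\in[-1,1]$ and $(z_j)_{j>k}$ so that this bound holds and the conditional expectation of $\min_HD(W,H)$ is at most $C\eta_k$. After translating the arguments and values of each $H$ by $z_0$, we may write $D(z,H)$ in place of $D(W,H)$.

Let $s_j=\max(j,k/b)$, and consider the box
$$B=\big\{(z_1,\dots,z_k):\ 2j\le k^{-3}\rho^{-s_j}z_j\le2j+1\big\}.$$
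Its probability is $\rho^{-\alpha k^2/(2b^2)}e^{O(k\ln k)}$. Its volume is at least one, and the density varies on it by a factor $e^{O(k)}$. By Markov's inequality, the sets $B_H=\{z\in B:D(z,H)\le\delta\}$ have total volume at least $e^{-Ck}$, for some
$$\delta=\eta_k\,\rho^{\alpha k^2/(2b^2)}e^{O(k\ln k)}\ge\eta_k. \tag{A.4}$$

On $B$ we have $z_j-z_{j'}\ge k^3\rho^{s_j}$ for $1\le j'<j\le k$. Hence, at any real $u$, all but one of the factors of $e^{\Lambda_z(u)}$ with $j\le k$ are at most $(Ck)^{2a}$. The remaining one is at most $e^{Ck}$. So $\int e^{\Lambda_z}\le e^{Ck\ln k}$.

Now let $0\le r\le k$ and $-k\rho^r\le u\le0$. For $1\le j\le k$, the $j$th factor is at least $(1+\rho^{r-s_j})^{-2a}$. The product of all other factors is at least $e^{-Ck}$. Thus
$$\pi_z(u)\ge q(r):=e^{-Ck\ln k}\rho^{-2a\sum_{j=1}^k(r-s_j)^+}\ge e^{-C'k^2}. \tag{A.5}$$
Also $\pi_z\le C$ everywhere, since $\ln\pi_z$ is $C$-Lipschitz.

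*Step 2: samples that share a codeword have close likelihoods.* Let $z,z'\in B_H$ and $h=\Lambda_{z'}-\Lambda_z$. Let $I\subseteq[-k\rho^r,0]$ be a unit interval, and put $\beta=\max_I|h'|$. We claim that
$$\beta^2\le e^{Ck}\delta/q(r). \tag{A.6}$$

The function $h'$ is a ratio of polynomials of degree at most $4k$. Its denominator is positive and has logarithmic derivative bounded by $2k$. Markov's inequality for the derivative of a polynomial gives $|h''|\le e^{Ck}\beta$ on $I$. So there is an interval $I'\subseteq I$ of length $3\ell$, with $\ell=e^{-Ck}$, on which $h'$ has constant sign and $|h'|\ge\beta/2$.

Let $\mathcal W$ be the set of $w$ for which some $u_0$ in the middle third of $I'$ satisfies $|w_i-u_0|\le\rho^{-i}$ for all $i$. By (A.5),
$$\int_{\mathcal W}\min(f_z,f_{z'})\ge q(r)\,\ell\,c^L. \tag{A.7}$$

Fix $w\in\mathcal W$ and a corresponding $u_0$. For $0\le\tau\le1$, let $\nu_\tau$ be the law with density proportional to $G_w\pi_z^{1-\tau}\pi_{z'}^\tau$. Take $C_1$ so large that $\rho^{L/2}\ell\ge1$. For $|u-u_0|\ge\ell$, the factors with $i\ge3L/4$ give
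$$\frac{G_w(u)}{G_w(u_0)}\le C^L\prod_{i=1}^L(1+\rho^i|u-u_0|)^{-2a}\le e^{-cL^2}\Big(\frac{\ell}{|u-u_0|}\Big)^4,$$
with $c$ independent of $C_1$. By (A.5), a further increase of $C_1$ ensures that
$$\int_{u\notin I'}\big(1+(u-u_0)^2\big)\,d\nu_\tau\le e^{Ck^2-cL^2}\le\eta_k .$$

Differentiating the mean of $\nu_\tau$ gives
$$T_{z'}(w)-T_z(w)=\frac12\int_0^1\!\!\iint(u-\tilde u)\big(h(u)-h(\tilde u)\big)\,\nu_\tau(du)\,\nu_\tau(d\tilde u)\,d\tau .$$
The log-density of $\nu_\tau$ is $C\rho^L$-Lipschitz, so its density is at most $C\rho^L$. The pairs in $I'\times I'$ all contribute with the same sign, and in total at least $c\beta\rho^{-2L}$ in modulus. The other pairs contribute at most $C\eta_k$, because $|h'|\le C$. Hence
$$|T_{z'}(w)-T_z(w)|\ge c\beta\rho^{-2L}-C\eta_k\qquad\text{on }\mathcal W.$$
On the other hand, $z,z'\in B_H$ implies
$$\int\min(f_z,f_{z'})\big[1\wedge(T_z(w)-T_{z'}(w))^2\big]dw\le4\delta.$$
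If $c\beta\rho^{-2L}\le2C\eta_k$, then (A.6) follows from $\delta\ge\eta_k$. Otherwise it follows from the last two displays and (A.7).

*Step 3: counting codewords.* For $1\le i\le k$ put
$$r_i=\max\Big(\frac i{1+a},\frac kb\Big),\qquad u_i=-i\rho^{r_i},\qquad \Phi_i(z)=\Lambda_z(u_i).$$
Since $h(0)=0$, (A.6) shows that $\Phi(B_H)$ lies in a box with sides $e^{Ck}(\delta/q(r_i))^{1/2}$.

With $\zeta_j=z_j\pm\mathrm i\rho^j$ we have
$$\frac{\partial\Phi_i}{\partial z_j}=-2a\,\mathrm{Re}\,\frac{u_i}{\zeta_j(\zeta_j-u_i)} .$$
So $\det\Phi'$ equals $(-a)^k\prod_i u_i$ times the sum of $\prod_j\zeta_j^{-1}\det[1/(\zeta_j-u_i)]$ over the $2^k$ choices of signs. On $B$, each $\zeta_j$ and each of the $O(k^2)$ factors in (A.2) has argument $O(k^{-3})$. Every term of the sum therefore has argument $O(1/k)$, and the terms do not cancel.

Let $U(x)=\#\{i:r_i\le x\}$ and $V(x)=\#\{j:s_j\le x\}$. Up to an error $O(k^2\ln k)$, we obtain on $B$
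$$\log_\rho|\det\Phi'|=\sum_{i<i'}r_{i'}+\sum_{j<j'}s_{j'}-\sum_{i,j}\max(r_i,s_j)=-\frac12\int_0^k(U-V)^2dx .$$
The second equality uses $\max(r,s)=\int_0^k(1-1_{r\le x}1_{s\le x})\,dx$.

A fibre of $\Phi$ in $B$ consists of nondegenerate solutions of $k$ polynomial equations of degree at most $2k$. By Bézout's theorem it has at most $(2k)^k$ points. The area formula, summed over $H$, now gives
$$e^{-Ck}\min_B|\det\Phi'|\le S\,(2k)^k\prod_{i=1}^ke^{Ck}\big(\delta/q(r_i)\big)^{1/2}.$$
Insert (A.4) and (A.5), and use $\sum_{i,j}(r_i-s_j)^+=\int_0^kV(k-U)$. This yields
$$2\log_\rho S\ge\kappa k^3-\frac{\alpha k^3}{2b^2}-\int_0^k\big[2aV(k-U)+(U-V)^2\big]dx-Ck^2\ln k .$$
For $x<k/b$ we have $U=V=0$. For $x\ge k/b$ we have $V=x+O(1)$ and $U=\min(k,(1+a)x)+O(1)$, so the integrand is $\chi_k(x)+O(k)$. Also $\alpha k^3/(2b^2)=\int_0^{k/b}\alpha kx\,dx$. By (A.1), the right-hand side is $2\kappa k^3/3-O(k^2\ln k)$. $\diamondsuit$

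**Proof of Theorem 3.1** Part (i) follows from Lemma A.1(a).

For (ii), let $k$ be the largest integer with $\rho_1^{-\kappa k^2}>\eta$, and let $L=C_1k$. Lemma A.1 applies with $\tilde\theta_{t+L}=\hat\theta_{t+L}$. It gives $\inf_{\rho\in\Theta'}Q(\rho,S,L)\le\eta$ for every interval $\Theta'\subseteq\Theta$. Taking a short interval with left endpoint $\rho_1$, we find $\rho\ge\rho_1$ with $Q(\rho,S,L)\le\rho^{-\kappa k^2}$. Now apply Lemma A.2 and use $k=(\lambda/(\kappa\ln\rho_1))^{1/2}+O(1)$. $\diamondsuit$

**Proof of Corollary 3.2** Here constants may also depend on $K$. Suppose that $\mathcal R(\hat\theta)\le\eta$, where $\eta$ is small. Let $k$ be the largest integer with $\rho_2^{-\kappa k^2}\ge9\eta$. Put $L=C_1k$ and $r=(K/\eta)^K$.

Round $M_t$ to the nearest point $\tilde M_t$ of a grid in $[-r,r]^d$ with mesh $\sqrt\eta/(K^Lr)$. The grid has $S\le e^{Cd\lambda}$ points. Let $\tilde\theta_{t+L}=\Psi_{t,L}(\tilde M_t,X_{t-1},\dots,X_{t+L})$. With $\theta$ uniform on $\Theta$, conditions (S1) and (S2) give
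$$\limsup_tE\big[1\wedge X_{t+L-1}^2(\tilde\theta_{t+L}-\hat\theta_{t+L})^2\big]\le3\eta .$$
Lemma A.1 then gives $\inf_\rho Q(\rho,S,L)\le8\eta$, and Lemma A.2 gives $Cd\lambda\ge c\lambda^{3/2}$. This is impossible when $\lambda=C'd^2$ and $C'$ is large. $\diamondsuit$

### A.2 The upper bound

Put $N=k^2$ and $n=\lceil k^{4/3}\rceil$. A *window* is a vector $z=(z_0,\dots,z_N)$. Let $\mu(z)$ be the lower median of its entries with $j\le n/4$. Define
$$d_j(z)=\rho^j+\min_{i<j}|z_j-z_i|,\qquad \omega(u,z)=\prod_{j=0}^n\rho^{-j}g\big(\rho^{-j}(z_j-u)\big)\prod_{j=1}^nd_j(z).$$
The weight $\omega$ will determine the accuracy with which the likelihood is stored. It is invariant under a common translation of $u$ and $z$. It changes by a factor $e^{O(n)}$ when $u$ moves by at most $1$ and each $z_j$ moves by at most $\rho^j$.

**Lemma A.3** *Let $J\subseteq\{1,\dots,n\}$ have $l$ elements, let $\zeta_j=z_j\pm\mathrm i\rho^j$ with any signs, and let $u_1,\dots,u_l$ be real. Then*
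$$\Big|\det\Big[\frac1{\zeta_j-u_i}\Big]_{i\le l,\,j\in J}\Big|^2\ \prod_{i=1}^l\omega(u_i,z)\le\rho^{-\kappa l^3/3}e^{Cn^2\ln n}.$$

**Proof** For $x\ge0$, divide the points $u_1,\dots,u_l,z_0,\dots,z_n$ into clusters. Two points are in the same cluster if they are joined by a chain of these points with steps at most $\rho^x$. Let $\sigma(y,y')$ be the first level $x$ at which $y$ and $y'$ are in one cluster. Then
$$\max(1,|y-y'|/2n)\le\rho^{\sigma(y,y')}\le\max(1,|y-y'|).$$
It follows that $\log_\rho|\zeta_j-u_i|\ge\max(j,\sigma(z_j,u_i))$. Up to errors $O(\ln n)$, it also follows that
$$\log_\rho|u_i-u_{i'}|\le\sigma(u_i,u_{i'}),\qquad \log_\rho|\zeta_j-\zeta_{j'}|\le\max(j,j',\sigma(z_j,z_{j'})),$$
$$\log_\rho(d_j/\rho^j)\le\big(\min_{i<j}\sigma(z_i,z_j)-j\big)^+ .$$
We write each of these bounds as the integral of an indicator over $x\ge0$, and count the indicators level by level.

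At level $x$, let $U_\Gamma$ be the number of the $u_i$ in the cluster $\Gamma$. Let $V_\Gamma$ be the number of the $z_j\in\Gamma$ with $j\le x$, and $V'_\Gamma$ the number of these with $j\in J$. Put
$$\nu=\sum_\Gamma V_\Gamma=\min(\lfloor x\rfloor,n)+1,\qquad V=\max_\Gamma V_\Gamma.$$
By (A.2), the squared determinant contributes at most
$$\Big(l^2-\sum U_\Gamma^2\Big)+\Big(l^2-\sum V_\Gamma'^2\Big)-2\Big(l^2-\sum U_\Gamma V'_\Gamma\Big)\le-\sum\big[(U_\Gamma-V_\Gamma)^+\big]^2 .$$
The factors $g(\rho^{-j}(z_j-u_i))=c_\alpha(|\zeta_j-u_i|/\rho^j)^{-2a}$ contribute at most $-2a\sum U_\Gamma(\nu-V_\Gamma)$. For each $i$, the factors $d_j/\rho^j$ contribute one less than the number of clusters with $V_\Gamma>0$, which is at most $\nu-V$.

So the logarithm to base $\rho$ of the expression in the lemma is at most $-\int_0^\infty\mathcal C(x)\,dx+O(n^2\ln n)$, where
$$\mathcal C=\sum\big[(U_\Gamma-V_\Gamma)^+\big]^2+2a\sum U_\Gamma(\nu-V_\Gamma)-l(\nu-V).$$
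At every level, $\mathcal C\ge\alpha l(\nu-V)\ge0$.

For $0\le\tau\le a$ we have $[(U_\Gamma-V_\Gamma)^+]^2\ge2\tau V_\Gamma(U_\Gamma-V_\Gamma)-\tau^2V_\Gamma^2$. Together with $\sum U_\Gamma V_\Gamma\le lV$ and $\sum V_\Gamma^2\le\nu V$, this gives
$$\mathcal C\ge\Big(1-\frac V\nu\Big)\alpha l\nu+\frac V\nu\big[2\tau\nu(l-\nu)-\tau^2\nu^2\big].$$
For $x<l$, maximising over $\tau$ yields $\mathcal C\ge\psi_l(\nu)$. By (A.1), $\int\mathcal C\ge\sum_{\nu=1}^l\psi_l(\nu)=\kappa l^3/3+O(l^2)$. $\diamondsuit$

Fix $p=(\alpha+2)/2\in(2,\alpha)$. Put $\Delta_j^*=\varepsilon_{j+1}-\varepsilon_j/\rho$, and consider the event
$$A=\Big\{\sum_{j=0}^{3N-1}\ln(3+|\Delta_j^*|)\le C_0N\Big\}.$$
The product of the $3+|\Delta^*_j|$ is at most $3^{3N}\prod_{j=0}^{3N}(1+|\varepsilon_j|)^2$, whose mean is at most $C^N$. We can therefore fix $C_0$ so that
$$P(A^c)^{1-2/p}\le\eta_k. \tag{A.8}$$
Call a window *tame* if $z_0=0$ and $\sum_{j=1}^N\ln(1+\rho^{-j}|z_j-z_{j-1}|)\le C_0N$.

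**Lemma A.4** *There is a Borel map $z\mapsto z^*$ of the tame windows into themselves that takes at most $\rho^{\kappa k^3/3}e^{Cn^2\ln n}$ values and has the following properties. First, $|z_j^*-z_j|\le\rho^j/N$. Second, for some Borel function $c(z)$,*
$$|\Lambda_{z^*}(u)-\Lambda_z(u)-c(z)|^2\le e^{Cn}\eta_k\Big(1+\frac1{\omega(u,z)}\Big)\qquad\text{if }|u-\mu(z)|\le2\rho^{n/2}. \tag{A.9}$$

**Proof** We partition the tame windows in three stages and choose one representative from each class.

*Coarse position.* Use a grid of boxes with sides $\rho^j/N$. The integers $m_j=\lfloor\ln(1+\rho^{-j}|z_j-z_{j-1}|)\rfloor$ have sum at most $C_0N$, so they can be chosen in $e^{O(N)}$ ways. Given $m_j$ and the grid interval of $z_{j-1}$, there are at most $CNe^{m_j}$ possible intervals for $z_j$. Hence at most $e^{CN\ln N}$ boxes occur.

Fix one box and a point $z^\circ$ in it. Let $\mathcal I$ be the interval with centre $\mu(z^\circ)$ and radius $3\rho^{n/2}$. It contains every $u$ that occurs in (A.9) for this box.

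*Entries with $j>n$.* At any real point, the Taylor coefficients of $\ln(1+x^2)$ of positive order are at most $2$ in modulus. Expand the part of $\Lambda_z$ with $j>n$ in powers of $(u-\mu(z^\circ))/(3\rho^{n/2})$. For $i\ge1$, the $i$th coefficient is at most $C\rho^{-ni/3}$ in modulus. Record the first $\lceil3N/n\rceil$ of these coefficients to accuracy $\rho^{-N}$. This creates $e^{O(N^2/n)}=e^{O(n^2)}$ classes. Within a class, this part of $\Lambda_z$ is determined on $\mathcal I$, up to an additive constant, with error at most $CN\rho^{-N}\le\sqrt{\eta_k}$.

*Entries with $1\le j\le n$.* Up to an additive constant, these contribute $-a\ln P_z(u)$, where
$$P_z(u)=\prod_{j=1}^n\big((z_j-u)^2+\rho^{2j}\big).$$
Cover $\mathcal I$ by a grid $\{u_i\}$ of mesh $1/(2n)$, which has $e^{O(n)}$ points. Put
$$\varphi_i(z)=\big(\omega(u_i,z^\circ)/\eta_k\big)^{1/2}\ln P_z(u_i).$$
We have $\partial\ln P_z(u)/\partial z_j=2\,\mathrm{Re}\,(\zeta_j-u)^{-1}$. So a minor of order $l$ of the Jacobian of $\varphi$ is a sum of $2^l$ weighted Cauchy determinants. By Lemma A.3, its modulus on the closed box is at most
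$$\rho^{\kappa(k^2l/2-l^3/6)}e^{Cn^2\ln n}\le\rho^{\kappa k^3/3}e^{Cn^2\ln n}.$$
Lemma B.2 gives a partition into at most $\rho^{\kappa k^3/3}e^{C'n^2\ln n}$ classes, on each of which every $\varphi_i$ varies by at most one.

Let $z,z^*$ be in one class, and take a unit interval of the grid that contains $u$. On this interval and this box, both $P$ and $\omega$ vary by factors $e^{O(n)}$. At its $2n+1$ grid points, $|P_{z^*}-P_z|$ is therefore at most $e^{Cn}P_z(u)(\eta_k/\omega(u,z))^{1/2}$. Lagrange interpolation extends this bound to $u$, at the cost of another factor $e^{O(n)}$. Since $P_{z^*}(u)/P_z(u)=e^{O(n)}$, we obtain (A.9). $\diamondsuit$

**The machine for a given $\rho$.** Its state is either one of the representatives $z^*$ or the zero window. On receiving an input $\Delta$ in state $z$, it forms the window
$$\tilde z_0=0,\qquad\tilde z_j=\rho(z_{j-1}+\Delta),\quad1\le j\le N .$$
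If $\tilde z$ is tame, the new state is $\tilde z^*$. Otherwise the machine *resets* to the zero window. In state $z$, its output $\hat v(z)$ is the mean of the density proportional to $e^{\Lambda_z}$ on the interval $\mathcal U=\{u:|u-\mu(z)|\le2\rho^{n/2}\}$.

In the experiment (2.4), we feed the machine at time $-j$ with $\Delta_j^*=\rho^{-j-1}(W_{j+1}-W_j)$. An input with $\ln(1+|\Delta|)>C_0N$ forces a reset from every state, and such inputs occur infinitely often a.s. So the machine can be run from the infinite past, and all its states are functions of $W$. Let $\hat v$ be its output at time $0$.

**Lemma A.5** $\ E(\hat v-v)^2\le R(\rho)+e^{Cn\ln n}\eta_k$.

**Proof** Since $T_W=E(v\mid W)$, it is enough to bound $E(\hat v-T_W)^2$.

*Step 1: the stored observations.* If the state at time $-m$ is $z$, call $W_m+\rho^mz_{j-m}$ the stored value of $W_j$, for $m\le j\le m+N$. In these coordinates, forming $\tilde z$ adds $W_m$, drops the oldest value, and leaves the others unchanged. The map $*$ moves the stored value of $W_j$ by at most $\rho^j/N$, and it does so at most $N$ times. A reset at time $-m$ puts all stored values equal to $W_m$.

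So, if the latest reset was at time $-m'$, the stored value of $W_j$ is within $\rho^j$ of $W_{\min(j,m')}$. In particular,
$$|\hat v-v|\le2\rho^{n/2}+\max_{j\le n/4}\rho^j(1+|\varepsilon_j|),\qquad\text{and hence}\qquad\|\hat v-v\|_p\le e^{Cn}. \tag{A.10}$$
It also follows that the normalised increments of $\tilde z$ are bounded in modulus by the corresponding $|\Delta_j^*|+2$. On $A$, therefore, no reset occurs at the times $-2N,\dots,0$. At the times $-N,\dots,0$, each stored value of $W_j$ is then within $\rho^j$ of $W_j$, both before and after applying $*$.

*Step 2: the error in the likelihood.* Let $z$ be the state at time $0$, and put $h=\Lambda_z-\Lambda_W$. On $A$, the oscillation of $h$ on $\mathcal U$ is $O(n)$. Indeed, each index $j\le n$ contributes at most $2a$, and the remaining sum is $C\rho^{-n}$-Lipschitz.

On $A$ we can also write $h=\sum_{m=0}^Nh_m+\tilde h$. Here $h_m$ is the change in the log-likelihood caused by $*$ at time $-m$, in the coordinates of Step 1. Up to a constant, $\tilde h$ consists of the terms stored at time $-N-1$, the terms dropped afterwards, and the terms of $\Lambda_W$ with $j>N$. All of these have indices above $N$, so $\tilde h$ is $C\rho^{-N}$-Lipschitz.

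Let $Z^{(m)}=(\rho^j\varepsilon_{m+j})_{j\le N}$, and let $A'$ be the event that $|\mu(Z^{(m)})|\le\rho^{n/2}$ for all $0\le m\le N$. Failure for a given $m$ requires at least $n/8$ of the relevant $\varepsilon$'s to exceed $\rho^{n/4}$ in modulus. So $P(A'^c)\le e^{-cn^2}$.

On $A\cap A'$ we have $v\in\mathcal U$, and (A.9) applies to each $h_m$ at the point $v$. Hence there is a function $h_*$ of $W$ such that, on $A\cap A'$,
$$(h(v)-h_*)^2\le e^{Cn}\eta_k\Big(1+\sum_{m=0}^N\frac1{\omega(0,Z^{(m)})}\Big).$$
Projecting $h_*$ onto the interval $h(\mathcal U)$ preserves this inequality. We may therefore assume that $|h-h_*|\le Cn$ on $\mathcal U$ whenever $A$ occurs.

The first product in $\omega(0,\cdot)$ is the density of $(Z^{(m)}_0,\dots,Z_n^{(m)})$. On $A$, these entries differ from one another by at most $e^{CN}$. On $A'$, once their differences are given, $Z_0^{(m)}$ lies in an interval of length $2\rho^{n/2}$. Integrating over $z_0$ first and then over $z_n,\dots,z_1$, we get
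$$E\frac{1_{A\cap A'}}{\omega(0,Z^{(m)})}\le2\rho^{n/2}\int_{z_0=0,\ |z_j|\le e^{CN}}\ \prod_{j=1}^n\frac{dz_j}{d_j(z)}\le2\rho^{n/2}(CnN)^n .$$
The last step uses $1/d_j\le\sum_{i<j}(1+|z_j-z_i|)^{-1}$. Consequently
$$E\big[(h(v)-h_*)^2\,1_{A\cap A'}\big]\le e^{Cn\ln n}\eta_k. \tag{A.11}$$

*Step 3: the error in the estimate.* By the definition of $\hat v$, we have $\int_{\mathcal U}(\hat v-u)e^{h(u)}\pi_W(u)\,du=0$. Therefore
$$\hat v-T_W=E\Big[(\hat v-v)\big(1-1_{\mathcal U}(v)e^{h(v)-h_*}\big)\,\Big|\,W\Big].$$
The event $A$ depends only on $W$, so Jensen's inequality gives
$$E\big[(\hat v-T_W)^21_A\big]\le E\Big[(\hat v-v)^2\big(1-1_{\mathcal U}(v)e^{h(v)-h_*}\big)^21_A\Big].$$
On $A\cap A'$ the integrand is at most $e^{Cn}(h(v)-h_*)^2$, and (A.11) applies. By (A.10) and Hölder's inequality, the set $A\setminus A'$ contributes at most $e^{Cn-cn^2}\le\eta_k$. Finally, $\|T_W-v\|_p\le2\|v\|_p$. So (A.8) and (A.10) give $E[(\hat v-T_W)^21_{A^c}]\le e^{Cn}\eta_k$. $\diamondsuit$

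**Proof of Theorem 4.1** For each $\rho\in\Theta$, choose
$$k=(\lambda/(\kappa\ln\rho))^{1/2}+O(\lambda^{1/6}\ln\lambda)$$
so that the excess risk in Lemma A.5 is at most $\eta/3$. By Lemma A.4, the number of states of this machine satisfies the bound in the theorem. It remains to pass to the model (2.1) and to remove the dependence on $\rho$.

Fix one machine. Start it at a fixed time, feed it with the inputs $\Delta_t$ of (2.3), and put
$$\hat\theta_t=Y_t+\hat v(M_t)/X_{t-1}.$$
The loss is $(\xi_t+\hat v(M_t))^2$. It is uniformly integrable, because $\hat v$ takes finitely many values.

Fix $m$. Given $X_{t-m-1}$, the vector $(\xi_{t-m},\Delta_{t-m+1},\dots,\Delta_t)$ has density
$$g(\xi_{t-m})\prod_{s=t-m+1}^t|Y_{s-1}|\,g(\xi_s),\qquad\text{where }\xi_s=Y_{s-1}(\xi_{s-1}-\Delta_s).$$
Let $t\to\infty$ while the parameter tends to some $\theta\in\Theta$. Then $|X_{t-m-1}|\to\infty$ in probability, since the density of $X_s$ is at most $C\rho_1^{-s}$. As $|X_{t-m-1}|\to\infty$, each $Y_{s-1}$ tends to $\theta$ at every fixed value of the vector. By Scheffé's lemma, the law of the vector converges in total variation. Also $\xi_t$, as a function of the vector, converges pointwise.

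If one of these $m$ inputs forces a reset, then $M_t$ is a fixed Borel function of them. The limiting probability of this tends to one as $m\to\infty$. So the risk converges to $R_\rho(\theta)$, the risk of the same machine in (2.4) with ratio $\theta$. This holds along all sequences of times and parameters as above. Hence $R_\rho$ is continuous and the convergence is uniform on $\Theta$.

The function $R$ is also continuous, by Lemma B.1 and the bound $\|T_W-v\|_p\le2\|v\|_p$. So $R_\rho<R+\eta/2$ on a neighbourhood of $\rho$ in $\Theta$. By compactness, there is $\delta>0$ such that each non-empty set $\Theta\cap[(i-1)\delta,(i+1)\delta]$, $i\in\mathbb Z$, lies in one such neighbourhood. Assign the corresponding machine to $i$. Assign one of these finitely many machines to all other integers, and label their states by a common set.

At a fixed time $t_0$, record the parity of the integer $i$ nearest to $Y_{t_0}/\delta$. At each later time $t$, use the machine assigned to the integer of that parity nearest to $Y_t/\delta$. This doubles the number of states.

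On the event $\{|Y_t-\theta|<\delta/4\text{ for all }t\ge t_0\}$, the selected integer is always $i$, and $|\theta-i\delta|<\delta$. The complement has probability at most $\sum_{t\ge t_0}C\rho_1^{-t}/\delta$, uniformly in $\theta$. The convergence proved above also holds conditionally on $\mathcal F_{t_0}$, in mean and uniformly in $\theta$, because the displayed density depends on the past only through $X_{t-m-1}$. So the randomness of $i$ does not affect the bound $R+\eta/2$. By uniform integrability, the regret is at most $\eta$ when $t_0$ is large. $\diamondsuit$

**Proof of Corollary 4.2** Positivity follows from Theorem 3.1(ii) by letting $\eta\to0$. The asymptotic formula follows by solving the bounds of Theorems 3.1 and 4.1 for $\lambda$. $\diamondsuit$

## B Auxiliary results

**Lemma B.1** *Let $\pi_t,\pi_t'$ be random probability densities on $\mathbb R$ whose second moments are bounded in probability. Suppose that the oscillation of $\ln(\pi_t/\pi'_t)$ on each bounded interval tends to zero in probability. Then $\int(1+|u|)|\pi_t-\pi_t'|\,du\to0$ in probability.*

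**Proof** The integral of $(1+|u|)(\pi_t+\pi'_t)$ over $|u|>r$ is $O_P(1/r)$. On $[-r,r]$, the ratio $\pi_t/\pi_t'$ is uniformly $1+o_P(1)$ times the ratio of the two masses of this interval. Let $t\to\infty$ and then $r\to\infty$. $\diamondsuit$

The next lemma is a covering estimate of the type introduced by Vitushkin and developed by Yomdin (see [5], [13]). The idea of counting cells through components of sections comes from that work. We give a proof because the dependence on the dimension matters here. Two known facts are used.

**(F1)** A subset of $\mathbb R^n$ defined by non-strict polynomial inequalities whose degrees sum to $d$ has at most $(d+2)^n$ connected components (Milnor [8]).

**(F2)** Suppose that a subset of $\mathbb R$ is defined by a prenex formula with two blocks of $O(n)$ quantified variables and $O(n)$ real polynomials of degree $O(n)$. Then it has a quantifier-free description by $n^{O(n^2)}$ polynomials of degree $n^{O(n^2)}$ ([1, Theorem 14.16]). In particular, if it is finite, it has at most $n^{O(n^2)}$ points.

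**Lemma B.2** *Let $n\ge2$, and let $B\subset\mathbb R^n$ be a compact box with sides at most $e^{Cn}$. Consider at most $e^{Cn}$ functions $\varphi_i=c_i\ln P_i$, where $c_i>0$ and each $P_i$ is a polynomial of degree at most $Cn$ that is positive on $B$. Suppose that all minors of the Jacobian of $\varphi$ are bounded in modulus on $B$ by $\mathcal D\ge1$. Then $B$ has a Borel partition into at most $\mathcal De^{C'n^2\ln n}$ sets, on each of which every $\varphi_i$ varies by at most one. The constant $C'$ depends only on $C$.*

**Proof** For a set $I$ of $l$ indices write $\varphi_I=(\varphi_i)_{i\in I}$. If $l>n$, then $\mathrm{vol}_l\,\varphi_I(B)=0$. We first show that, for $1\le l\le n$,
$$\mathrm{vol}_l\,\varphi_I(B)\le\mathcal De^{O(n^2\ln n)}. \tag{B.1}$$

Let $\Sigma$ consist of the lexicographically first points of the fibres of $\varphi_I$ in $B$. These are also the fibres of the polynomial map $P_I$. So $\Sigma$ is semialgebraic and is defined with one block of universal quantifiers. It has dimension at most $l$, since $P_I$ is injective on it. Moreover, $\varphi_I(\Sigma)=\varphi_I(B)$.

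Expand $\bigwedge_{i\in I}d\varphi_i$ in coordinate $l$-forms, and apply the area formula on the smooth pieces of $\Sigma$. This gives
$$\mathrm{vol}_l\,\varphi_I(B)\le\mathcal D\sum_{\#J=l}\int\#\{z\in\Sigma:z_J=w\}\,dw .$$
For almost every $w$ the set in the integrand is finite. Applying (F2) to its image under a linear functional that is injective on it, we see that it has at most $n^{O(n^2)}$ points. The variable $w$ ranges over a volume of at most $e^{Cn^2}$, and (B.1) follows.

Now take independent shifts $\tau_i$, uniform on $[0,1]$. For integer vectors $m$, consider the cells
$$\{z\in B:\ m_i\le\varphi_i(z)+\tau_i\le m_i+1\text{ for all }i\}.$$
In each non-empty cell, choose a point at which the set $I=\{i:\varphi_i+\tau_i\in\mathbb Z\}$ is maximal. Consider the connected component through this point of the fibre of $\varphi_I$ in $B$. It is semialgebraic, hence path connected. No other $\varphi_i+\tau_i$ takes an integer value on it, since the first such point along a path would lie in the cell and contradict maximality. So the component determines $m_i$ for $i\notin I$, and leaves two choices for each $i\in I$.

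For a given non-empty $I$, the expected number of integer points in $\varphi_I(B)+\tau_I$ is $\mathrm{vol}_l\,\varphi_I(B)$. Thus, almost surely, only sets with $l\le n$ occur, and there are $e^{O(n^2)}$ of these. The empty set accounts for at most one cell. By (F1), each fibre has at most $e^{O(n\ln n)}$ components. By (B.1), the expected number of non-empty cells is therefore at most $\mathcal De^{O(n^2\ln n)}$. Fix shifts for which this bound holds, and make the cells disjoint. $\diamondsuit$
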